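\documentclass[11pt]{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm, algorithm, algorithmic, enumerate, hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Opt}{\textnormal{\textsc{Opt}}}
\newcommand{\Alg}{\textnormal{\textsc{Alg}}}
\newcommand{\CR}{\mathrm{CR}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\be}{\mathbf{e}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Exact Consistency and Optimal Robustness\\ in Smoothed Online Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{\textit{Keywords ---}} learning-augmented algorithms, switching costs, non-convex optimization

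\begin{abstract}
We study smoothed online optimization in a normed space with non-convex, globally $\alpha$-polyhedral hitting costs and untrusted predictions of the optimal decisions. The algorithm of Rutten, Christianson, Mukherjee and Wierman loses a factor of about $1+\delta$ on perfect predictions. Its worst-case guarantee is exponential in $1/(\alpha\delta)$ and applies only when $\delta$ exceeds a threshold. We remove the loss, the exponential and the threshold: a deterministic algorithm has competitive ratio at most $\min\{1+4\eta,\,1+4/\alpha\}$ for every $\alpha>0$, where $\eta$ is the prediction error. For $\alpha<2$, the value $1+4/\alpha$ is the best possible among algorithms that are optimal on perfect predictions. The coefficient of $\eta$ can be lowered to $2(1+\delta)$ for any $\delta\ge0$, and no further. For small $\alpha$ and $\delta$, the optimal worst-case ratio is then $\Theta(\alpha^{-1}\min\{\log(1/\delta),\alpha^{-1}\})$. The earlier impossibility argument applies only to a stronger requirement, namely being $(1+\delta)$-competitive with arbitrary advice. For that requirement and each fixed $\alpha<2$, we show that the optimal randomized worst-case ratio is polynomial in $1/\delta$, and we determine the exponent. The previous bounds were exponential.
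\end{abstract}

\section{Introduction}

In smoothed online optimization, hitting costs $f_t:X\to[0,\infty]$ on a normed space $(X,\|\cdot\|)$ are revealed one at a time. After seeing $f_t$, an algorithm selects $x_t\in X$ and is charged $f_t(x_t)+\|x_t-x_{t-1}\|$. The functions need not be convex, but each grows at rate at least $\alpha$ away from its minimizer. Along with $f_t$, the algorithm receives a prediction $\tilde x_t$ of the optimal decision. One would like it to be nearly optimal when the predictions are correct (\emph{consistency}), to degrade slowly with their normalized error $\eta$, and to have a bounded competitive ratio whatever they are (\emph{robustness}).

This model is due to Rutten, Christianson, Mukherjee and Wierman~\cite{RCMW}. Their main result~\cite[Theorem~3.2]{RCMW} concerns an algorithm called Adaptive Online Switching (AOS), with parameters $\delta,\gamma>0$. For exact solvers, it states the two bounds
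\begin{equation}\label{eq:aos}
\CR(\eta)\le(1+\delta+\gamma)(1+4\eta),\qquad
\CR(\eta)\le\frac{12+o(1)}{\gamma}\left(\frac{2}{\alpha+\delta(1+\alpha)}\right)^{2/(\alpha\delta)}
\end{equation}
on the competitive ratio. The second requires $(\alpha,\delta)$ to lie in a ``feasible region'', which excludes all pairs near the origin. Later work removed this restriction by randomizing. The algorithm DART~\cite{CSW} yields consistency $1+\delta$ with robustness $2^{\mathcal O(1/\delta)}\max\{1,2/\alpha\}$, and Ali~\cite{Ali} sharpened the exponential factor to $e^{(2+o(1))/\delta}$. To our knowledge, every previous guarantee for this problem that is free of the diameter is infinite or exponential in $1/\delta$ as $\delta\to0$.

These algorithms treat the predictions as an arbitrary trajectory. But the predictions estimate an \emph{optimal} trajectory, and the past alone limits how far an optimal trajectory can have strayed from the minimizers. Our deterministic algorithms exploit this limit.

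\medskip
\textbf{Main contributions.} We make three contributions.
\emph{First,} we give a deterministic algorithm, \emph{Budgeted Prediction Clipping} (BPC), whose simplest version replaces \eqref{eq:aos} by
\begin{equation}\label{eq:headline}
\CR(\eta)\le\min\left\{1+4\eta,\;1+\frac4\alpha\right\}
\end{equation}
for every $\alpha>0$, under the same definitions (Theorem~\ref{thm:main}). For $\alpha<2$, no $1$-consistent algorithm has smaller robustness, even with randomization. Like AOS, BPC tolerates approximate solvers. The bound \eqref{eq:headline} contradicts the lower bound \cite[Theorem~3.4]{RCMW} as it is stated. Section~\ref{sec:advice} identifies the stronger hypothesis that its proof uses.

\emph{Second,} we determine the trade-off that remains, which is between robustness and the coefficient of $\eta$. This coefficient cannot be below $2$ for a deterministic algorithm when $\alpha<1$. For $\alpha\le1/5$ and $0\le\delta\le1/40$, the best deterministic robustness compatible with $\CR(\eta)\le1+2(1+\delta)\eta$ is
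\begin{equation}\label{eq:tradeoff}
\Theta\left(\frac1\alpha\min\left\{\log\frac1\delta,\;\frac1\alpha\right\}\right)
\end{equation}
(Corollary~\ref{cor:tight}). In particular, the ratio $1+2\eta$ itself can be combined with robustness $\mathcal O(1/\alpha^2)$.

\emph{Third,} we consider the stronger goal of paying at most $1+\delta$ times the cost of the advice, whether or not the advice is optimal. This is what DART guarantees. For fixed $\alpha<2$, we prove that the optimal randomized robustness is $\delta^{-\kappa+o(1)}$ as $\delta\to0$, where $\kappa$ solves $2\kappa^\kappa/(1+\kappa)^{1+\kappa}=\alpha$ (Theorem~\ref{thm:advice}). So the exponential dependence on $1/\delta$ can be avoided under either reading of consistency.

\section{Model Description}

An instance consists of a starting point $x_0\in X$ and functions $f_1,\dots,f_T:X\to[0,\infty]$. The horizon $T$ is not announced. Every trajectory $y$ starts at $y_0=x_0$, and we write
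\[
c_t(y):=f_t(y_t)+\|y_t-y_{t-1}\|,\qquad H_t(y):=\sum_{s=1}^tf_s(y_s),\qquad M_t(y):=\sum_{s=1}^t\|y_s-y_{s-1}\|,
\]
and $\cost(y):=H_T(y)+M_T(y)$. As in \cite{RCMW}, we assume that an optimal trajectory $o$ exists. We set $\Opt:=\cost(o)$, and $\Alg$ denotes the cost of the algorithm. Every hitting cost satisfies the following condition.

\begin{definition}
The function $f_t$ is \textbf{globally $\alpha$-polyhedral} if there is a point $v_t$ with $f_t(v_t)<\infty$ and $f_t(x)\ge f_t(v_t)+\alpha\|x-v_t\|$ for all $x\in X$.
\end{definition}

By the triangle inequality through $v_t$,
\begin{equation}\label{eq:poly}
\alpha\|x-y\|\le f_t(x)+f_t(y)-2f_t(v_t)\qquad\text{for all }x,y\in X.
\end{equation}
Unlike AOS, our algorithms take $\alpha$ as an input; any positive lower bound on the growth rate may be used. The interesting range is $\alpha<2$, since following the minimizers is $\max\{1,2/\alpha\}$-competitive~\cite{ZJLY}.

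We adopt the solver model of \cite{RCMW}. The notation $r_t\approx\arg\min g_t$ means that $r_t$ is the output of a solver, and $\varepsilon(r)\ge0$ is such that $g_t(r_t)\le(1+\varepsilon(r))\inf g_t$ for all $t$. The algorithms do not know these accuracies. Bounds quoted without $\varepsilon$ terms refer to exact solvers.

\subsection{Predictions, Consistency and Robustness}

\begin{definition}[\cite{RCMW}]\label{def:cr}
Let $E:=\sum_{t=1}^T\|o_t-\tilde x_t\|$. The predictions are \textbf{$\eta$-accurate} if $E\le\eta\,\Opt$. The \textbf{competitive ratio} $\CR(\eta)$ is the least number such that $\Alg\le\CR(\eta)\,\Opt$ on every instance with $\eta$-accurate predictions. An algorithm is \textbf{$c$-consistent} if $\CR(0)\le c$, and \textbf{$\zeta$-robust} if $\Alg\le\zeta\,\Opt$ for all instances and predictions.
\end{definition}

For randomized algorithms, $\Alg$ is replaced by its expectation on a fixed input. Ties between optimal trajectories do not matter. Our upper bounds hold for every choice of $o$, and $o$ is unique wherever our lower bounds use $E$.

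\subsection{Warmup: Following a Guide and Locating the Optimum}

We use two elementary facts, both proved in Appendix~\ref{app:warmup}. The first turns any sequence of points near $o$ into a cheap trajectory, even if the points themselves have infinite hitting cost. It is a variant of Follow the Prediction~\cite{ACEPS}, and a similar rule appears in \cite[Algorithm~3]{RCMW}.

\begin{lemma}\label{lem:filter}
Let $q_0=x_0$, let $q_1,\dots,q_T\in X$, and let the sets $X_t\subseteq X$ satisfy $o_t\in X_t$. If
\begin{equation}\label{eq:filter}
x_t\approx\underset{x\in X_t}{\arg\min}\;f_t(x)+\|x-q_{t-1}\|+\|x-q_t\|,
\end{equation}
then $\cost(x)\le(1+\varepsilon(x))\big(\Opt+2\sum_{t=1}^T\|o_t-q_t\|\big)$.
\end{lemma}

The second bounds the hitting cost of $o$ up to time $t$, whatever happens after time $t$.

\begin{lemma}\label{lem:exchange}
For every trajectory $y$ and all $0\le s\le t\le T$,
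\[
\sum_{i=s+1}^tf_i(o_i)\le2\|o_s-y_s\|+\sum_{i=s+1}^t\big(f_i(y_i)+2\|y_i-y_{i-1}\|\big).
\]
In particular, $H_t(o)\le W_t:=\inf_y\big(H_t(y)+2M_t(y)\big)$.
\end{lemma}

\section{Main Results}

By Lemma~\ref{lem:filter}, it is enough to find points $q_t$ that are almost as accurate as the predictions, yet never far from the minimizers in total. Since $f_t$ is never paid at $q_t$, we may interpolate between $\tilde x_t$ and $v_t$ despite the non-convexity. The amount of interpolation is governed by a budget.

\begin{definition}
Let $r_1,r_2,\ldots\in X$ be points, called anchors. A sequence $0=K_0\le K_1\le\cdots$ of real numbers is a \textbf{budget} for these anchors if $\sum_{s=1}^t\|o_s-r_s\|\le K_t$ for all $t\le T$.
\end{definition}

Our default choice is $r_t=v_t$ and $K_t=W_t/\alpha$. The number $W_t$ depends only on $x_0,f_1,\dots,f_t$ and is nondecreasing in $t$. Moreover, $\alpha\sum_{s\le t}\|o_s-v_s\|\le H_t(o)\le W_t$, so this is a budget.

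\begin{algorithm}[ht]
\begin{algorithmic}[1]
\STATE $q_0\leftarrow x_0$, and $U_0^j\leftarrow0$ for $j=1,\dots,N$
\FOR{$t=1,\dots,T$}
\STATE Observe $f_t$ and $\tilde x_t$, compute $r_t$ and $K_t$, and let $D_t:=\|\tilde x_t-r_t\|$
\FOR{$j=1,\dots,N$}
\STATE $U_t^j\leftarrow\min\{U_{t-1}^j+D_t,\;(2j-1)K_t\}$\label{line:account}
\STATE $\theta_t^j\leftarrow(U_t^j-U_{t-1}^j)/D_t$, or $\theta_t^j\leftarrow1$ if $D_t=0$
\ENDFOR
\STATE $\theta_t\leftarrow\big(2^{N-1}\theta_t^N+\sum_{j=2}^N2^{j-2}\theta_t^j\big)/(2^N-1)$\label{line:mix}
\STATE $q_t\leftarrow\theta_t\tilde x_t+(1-\theta_t)r_t$
\STATE $x_t\approx\arg\min_{x\in X}f_t(x)+\|x-q_{t-1}\|+\|x-q_t\|$
\ENDFOR
\end{algorithmic}
\caption{Budgeted Prediction Clipping (BPC), with integer parameter $N\ge1$}
\label{alg:bpc}
\end{algorithm}

Algorithm~\ref{alg:bpc} is easiest to read for $N=1$. It then places $q_t$ as far along the segment from $r_t$ to $\tilde x_t$ as the constraint $\sum_{s\le t}\|q_s-r_s\|\le K_t$ allows. Perfect predictions obey this constraint, so they are never altered. For larger $N$, the algorithm keeps $N$ such accounts with increasingly generous limits and averages their proposals.

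\subsection{Bounding the Competitive Ratio}

\begin{theorem}\label{thm:main}
For every $\alpha>0$ and $N\ge1$, BPC with the default budget satisfies
\[
\CR(\eta)\le(1+\varepsilon(x))\min\left\{1+\frac{2\eta}{1-2^{-N}},\;\;1+\frac{4(2N-1)}{\alpha}\right\}.
\]
\end{theorem}

The case $N=1$ is \eqref{eq:headline}. For $0<\delta\le1/2$, taking $N=\lceil\log_2(1+1/\delta)\rceil$ gives $\CR(\eta)\le1+2(1+\delta)\eta$ with robustness $1+\mathcal O(\alpha^{-1}\log(1/\delta))$.

The idea of the proof is as follows. The total distance $Z_1$ that the first account clips is at most $E$, because the optimum stays within budget. Clipping therefore at most doubles the error. For the other accounts, we show that the error added by account $j$ is at most $Z_{j-1}-2Z_j$, where $Z_j$ is the distance it clips. These terms telescope under the weights in line~\ref{line:mix}, leaving only $Z_1/(2^N-1)$. The details are in Appendix~\ref{app:main}.

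\subsection{Using Approximate Solvers}

Computing $W_t$ means solving an offline problem on the rounds seen so far. Any candidate solution of that problem gives a valid budget, so inaccuracy there affects only robustness.

\begin{proposition}\label{prop:approx}
Let $r_t\approx\arg\min f_t$. With either budget below, BPC satisfies
\[
\CR(\eta)\le(1+\varepsilon(x))\min\left\{1+\frac{2\eta}{1-2^{-N}},\;1+\frac{4N\Gamma}{\alpha}\right\}.
\]
\begin{enumerate}[(a)]
\item Let $y^t\approx\arg\min_y\big(H_t(y)+2M_t(y)\big)$ and $\alpha K_t=H_t(r)+\max_{s\le t}\big(H_s(y^s)+2M_s(y^s)\big)$. Then one may take $\Gamma=2+2\varepsilon(y)+\varepsilon(r)$.
\item Let $\alpha K_t=2H_t(r)+2M_t(r)$. Then one may take $\Gamma=2(1+\varepsilon(r))(1+2/\alpha)$.
\end{enumerate}
\end{proposition}

Option (b) makes just two single-round solver calls per round, as AOS does. With exact solvers and $N=1$, it already has $\CR(\eta)\le\min\{1+4\eta,\,(1+4/\alpha)^2\}$. The proof is also in Appendix~\ref{app:main}.

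\subsection{Attaining the Optimal Dependence on the Error}

As $N\to\infty$, the first bound in Theorem~\ref{thm:main} tends to $1+2\eta$, but the second diverges. To reach the limit, we leave the predictions unchanged and instead discard points that the optimum cannot occupy. Let
\[
\beta:=\frac{2}{2+\alpha},\qquad\Lambda_t:=2\inf_y\sum_{s=1}^t\beta^{t-s}c_s(y).
\]
We will show that $f_t(o_t)\le\Lambda_t$ in every round.

\begin{theorem}\label{thm:cap}
The algorithm that applies \eqref{eq:filter} with $q_t=\tilde x_t$ and $X_t=\{x:f_t(x)\le\Lambda_t\}$ satisfies
\[
\CR(\eta)\le\min\left\{(1+\varepsilon(x))(1+2\eta),\;\Big(1+\frac2\alpha\Big)\Big(3+\frac4\alpha\Big)\right\}.
\]
\end{theorem}

Appendix~\ref{app:cap} contains the proof.

\subsection{Matching Lower Bounds}

\begin{theorem}\label{thm:lower}
The following hold.
\begin{enumerate}[(a)]
\item Let $\alpha<2$ and $X=\R$. Every $1$-consistent algorithm, deterministic or randomized, has robustness at least $1+4/\alpha$.
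\item Let $\alpha<1$ and $X=\R$. Every deterministic algorithm has $\CR(\eta)\ge1+2\eta$ for $0<\eta\le\frac{1-\alpha}{1+2\alpha}$.
\item Let $n\ge1$ be an integer, $\alpha\le\frac1{5n}$ and $0\le\delta\le\frac{2^{-n}}{10(n+1)}$, and let $X=\R^{n+1}$ with the $\ell_1$ norm. Every deterministic algorithm with $\CR(\eta)\le(1+\delta)(1+2\eta)$ for all $\eta$ has robustness at least $n/\alpha$.
\end{enumerate}
\end{theorem}

In the instance for (c), the predictions make $n$ long excursions in different directions. Any one of them could still turn out to be optimal when it is proposed. Following an excursion earns the algorithm some slack against the bound $\Opt+2E$, but declining the next one always costs slightly more than all the slack earned so far. See Appendix~\ref{app:lower} for the proof.

\begin{corollary}\label{cor:tight}
Let $\alpha\le1/5$ and $0\le\delta\le1/40$. In the worst case over normed spaces, the least robustness of a deterministic algorithm with $\CR(\eta)\le1+2(1+\delta)\eta$ for all $\eta$ is given by \eqref{eq:tradeoff}. The same holds under the weaker requirement $\CR(\eta)\le(1+\delta)(1+2\eta)$.
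\end{corollary}

The upper bound is the better of Theorems~\ref{thm:main} and~\ref{thm:cap}. The lower bound is Theorem~\ref{thm:lower}(c) with $n=\lfloor\min\{\log_4\frac1{10\delta},\frac1{5\alpha}\}\rfloor\ge1$, which is admissible because $n+1\le2^n$.

\subsection{Competing with Arbitrary Advice}\label{sec:advice}

\begin{definition}
Suppose that a trajectory $p$ is revealed online, with $p_t$ arriving together with $f_t$. An algorithm is \textbf{$(1+\delta)$-advice-competitive} if $\Ex[\Alg]\le(1+\delta)\cost(p)$ for every instance and every $p$.
\end{definition}

With $p=\tilde x$, this property implies $(1+\delta)$-consistency. The converse fails, and this explains the conflict with \cite[Theorem~3.4]{RCMW}. That theorem asserts that no deterministic algorithm with consistency below $1+\delta$ is robust if the values of a certain family of linear programs are unbounded. Substituting $\Delta_s=2^{s-1}$ in those programs shows that this covers all pairs with $\alpha+\delta+2\alpha\delta\le1$.

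In its proof, $x_0=0$, the minimizer is $-1$, and the predictions move to the right. If the algorithm leaves them in round $l$, it is forced back to the prediction $p_l$ and pays at least $1+\delta$ times the cost of the predictions. However, waiting at $-1$ and then moving to $p_l$ costs only $2+p_l$. So the predictions are no longer optimal once their hitting cost exceeds $2$, and from then on a bound on $\CR(0)$ says nothing. The argument remains valid for deterministic advice-competitive algorithms. In particular, BPC is not $(1+\delta)$-advice-competitive when $\alpha$ and $\delta$ are small, and combining that property with robustness requires randomization.

We now determine what randomization can achieve. Let
\[
\psi(\kappa):=\max_{0\le u\le1}2(1-u)u^\kappa=\frac{2\kappa^\kappa}{(1+\kappa)^{1+\kappa}}.
\]
This function decreases strictly from $2$ to $0$ on $(0,\infty)$. For $0<\alpha<2$, define $\kappa_\alpha$ by $\psi(\kappa_\alpha)=\alpha$. For example, $\kappa_{1/2}=1$, and $\kappa_\alpha\sim2/(e\alpha)$ as $\alpha\to0$.

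\begin{theorem}\label{thm:advice}
Fix $0<\alpha<2$, and let $0<\delta\le1$.
\begin{enumerate}[(a)]
\item For every $\kappa>\kappa_\alpha$, there is a randomized $(1+\delta)$-advice-competitive algorithm with robustness $\mathcal O_{\alpha,\kappa}(\delta^{-\kappa})$.
\item Every randomized $(1+\delta)$-advice-competitive algorithm has robustness $\Omega_\alpha(\delta^{-\kappa_\alpha})$, even for $X=\R$.
\end{enumerate}
\end{theorem}

The algorithm chooses at random between $p_t$ and $v_t$. Probability mass placed on $v_t$ saves hitting cost at rate at least $\alpha\|p_t-v_t\|$. The savings pay for moving more mass, so the mass can grow geometrically from an initial amount of order $\delta$. The algorithm and its analysis are in Appendix~\ref{app:advice}.

\section{Related Work}

\noindent\textbf{Polyhedral Costs without Predictions.} Chen, Goel and Wierman~\cite{CGW} obtained a dimension-free ratio for convex polyhedral costs. Lin, Goel and Wierman~\cite{LGW} treated non-convex costs by following the minimizers, and Zhang et al.~\cite{ZJLY} improved the bound for that rule to $\max\{1,2/\alpha\}$.

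\medskip\noindent\textbf{Combining Advice with a Baseline.} The consistency--robustness framework goes back to Lykouris and Vassilvitskii~\cite{LV}. Antoniadis et al.~\cite{ACEPS} introduced predictions of optimal states for metrical task systems, with a deterministic combination that loses a factor of $9$. Christianson, Handina and Wierman~\cite{CHW} brought the factor on the advice arbitrarily close to $3$. Christianson, Shen and Wierman~\cite{CSW} reached $1+\delta$ by randomization and proved that an exponential loss in robustness is necessary for general task systems; see also~\cite{Ali}. They obtained polynomial bounds for bounded diameter and for the $k$-server problem. Theorem~\ref{thm:advice} uses the same device of shifting probability between two trajectories, with a new update rule. Its lower bound uses the geometrically escaping advice of~\cite{RCMW}.

\medskip\noindent\textbf{Exact Consistency and Dependence on the Error.} The work closest in spirit to ours is that of Chen, Liang, Wang and Xin~\cite{CLWX} on the $k$-server problem. They obtain exact consistency with optimal robustness $2k-1$ and a linear error term, and they separate consistency from competitiveness with the advice. They use the standard fact that a prefix of an optimal path is a cheapest path to its endpoint, which also underlies Lemma~\ref{lem:exchange}. Their algorithms switch between reference paths and the work function algorithm, whereas BPC modifies the predictions. Benomar and Perchet~\cite{BP} study trade-offs involving the dependence on the error in other problems. The exponentially graded weights in BPC are in the spirit of learning algorithms that lose almost nothing against one distinguished expert~\cite{EKMW,KP}.

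\section{Concluding Remarks}

For polyhedral hitting costs, exact consistency is compatible with robustness $1+4/\alpha$, about twice the guarantee for following the minimizers. Larger robustness is needed only to push the coefficient of $\eta$ towards $2$, or to compete with suboptimal advice. Our results leave three questions open. The dimension in Theorem~\ref{thm:lower}(c) grows with $n$, so \eqref{eq:tradeoff} might improve in fixed dimension. It might also improve under randomization. Finally, we do not know whether Theorem~\ref{thm:advice}(a) holds at $\kappa=\kappa_\alpha$.

\appendix

\section{Proofs of Lemmas \ref{lem:filter} and \ref{lem:exchange}}\label{app:warmup}

\begin{proof}[Proof of Lemma \ref{lem:filter}]
Let $g_t$ be the objective in \eqref{eq:filter}. We have $\|x_t-x_{t-1}\|\le\|x_t-q_{t-1}\|+\|x_{t-1}-q_{t-1}\|$ and $x_0=q_0$. Summing over $t$ and then using $o_t\in X_t$ gives
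\[
\cost(x)\le\sum_{t=1}^Tg_t(x_t)\le(1+\varepsilon(x))\sum_{t=1}^Tg_t(o_t).
\]
Finally, $g_t(o_t)\le c_t(o)+\|o_{t-1}-q_{t-1}\|+\|o_t-q_t\|$ and $o_0=q_0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:exchange}]
We may assume $s<t$. Write $H$ and $M$ for the hitting and switching costs over rounds $s+1,\dots,t$. Replacing $o_{s+1},\dots,o_t$ by $y_{s+1},\dots,y_t$ cannot lower the cost of $o$, which is finite. Hence
\[
H(o)+M(o)\le\|o_s-y_s\|+H(y)+M(y)+\|y_t-o_t\|.
\]
Substitute $\|y_t-o_t\|\le M(y)+\|y_s-o_s\|+M(o)$ and cancel $M(o)$. The last statement of the lemma is the case $s=0$.
\end{proof}

\section{Proofs of Theorem \ref{thm:main} and Proposition \ref{prop:approx}}\label{app:main}

Both results follow from two properties of the points $q_t$.

\begin{proposition}\label{prop:clip}
For any anchors and any budget for them, Algorithm~\ref{alg:bpc} satisfies
\begin{align}
\sum_{t=1}^T\|o_t-q_t\|&\le\frac{E}{1-2^{-N}},\label{eq:accurate}\\
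\sum_{t=1}^T\|q_t-r_t\|&\le(2N-1)K_T.\label{eq:close}
\end{align}
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Lemma~\ref{lem:filter} and \eqref{eq:accurate} give the first bound. For the second, note that $W_T\le H_T(o)+2M_T(o)$. By \eqref{eq:close},
\[
\sum_{t=1}^T\|o_t-q_t\|\le\frac{H_T(o)}\alpha+(2N-1)\frac{H_T(o)+2M_T(o)}\alpha\le\frac{2(2N-1)}\alpha\,\Opt .
\]
Now apply Lemma~\ref{lem:filter} again.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:approx}]
By \eqref{eq:poly} and Lemma~\ref{lem:exchange}, $\alpha\sum_{s\le t}\|o_s-r_s\|\le H_t(r)+H_t(y)+2M_t(y)$ for every $y$. Taking $y=y^t$ or $y=r$ shows that both nondecreasing sequences $K_t$ are budgets. The first bound follows as before. Also, \eqref{eq:close} gives $\sum_t\|o_t-q_t\|\le2NK_T$. By Lemma~\ref{lem:filter}, it remains to prove that $\alpha K_T\le\Gamma\,\Opt$.

In both cases $H_T(r)\le(1+\varepsilon(r))H_T(o)$. In case (a), this gives
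\[
\alpha K_T\le(1+\varepsilon(r))H_T(o)+(1+\varepsilon(y))\big(H_T(o)+2M_T(o)\big)\le\Gamma\,\Opt.
\]
In case (b), \eqref{eq:poly} gives $\alpha\|o_t-r_t\|\le(1+\varepsilon(r))f_t(o_t)$. Since $M_T(r)\le M_T(o)+2\sum_t\|o_t-r_t\|$, we obtain $\alpha K_T=2\,\cost(r)\le2(1+\varepsilon(r))(1+2/\alpha)\Opt$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:clip}]
Since $K_t$ is nondecreasing, $U_{t-1}^j\le U_t^j\le U_{t-1}^j+D_t$. Thus $\theta_t^j\in[0,1]$ and $\sum_t\theta_t^jD_t=U_T^j\le(2N-1)K_T$. The weights in line~\ref{line:mix} sum to one, and $\|q_t-r_t\|=\theta_tD_t$. This proves \eqref{eq:close}.

For \eqref{eq:accurate}, let $d_t:=\|o_t-r_t\|$, $e_t:=\|o_t-\tilde x_t\|$ and $S_t:=\sum_{s\le t}D_s$, and define
\[
Z_j:=\sum_{t=1}^T(1-\theta_t^j)D_t,\qquad Y_j:=\sum_{t=1}^T(1-\theta_t^j)(d_t-e_t).
\]
The norm is convex, so $\|o_t-q_t\|\le e_t+(1-\theta_t)(d_t-e_t)$. Therefore
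\begin{equation}\label{eq:mix}
\sum_{t=1}^T\|o_t-q_t\|\le E+\frac1{2^N-1}\Big(2^{N-1}Y_N+\sum_{j=2}^N2^{j-2}Y_j\Big).
\end{equation}
By line~\ref{line:account}, $S_t-U_t^j=\max\{S_{t-1}-U_{t-1}^j,\;S_t-(2j-1)K_t\}$. Induction on $t$ gives
\begin{equation}\label{eq:runmax}
\sum_{s=1}^t(1-\theta_s^j)D_s=S_t-U_t^j=\max_{0\le s\le t}\big(S_s-(2j-1)K_s\big).
\end{equation}
We claim that
\begin{equation}\label{eq:three}
Z_1\le E,\qquad Y_N\le Z_N,\qquad Y_j\le Z_{j-1}-2Z_j\quad(2\le j\le N).
\end{equation}
The first inequality follows from \eqref{eq:runmax}, because $S_t-K_t\le\sum_{s\le t}(D_s-d_s)\le E$ for every $t$. The second follows from $d_t-e_t\le D_t$.

For the third, choose $\tau\in\{0,\dots,T\}$ with $Z_j=S_\tau-(2j-1)K_\tau$. The sum in \eqref{eq:runmax} does not grow after time $\tau$, so $\theta_t^j=1$ for all $t>\tau$. Using $e_t\ge D_t-d_t$, we get
\[
Y_j\le\sum_{t=1}^\tau(1-\theta_t^j)(2d_t-D_t)\le2K_\tau-Z_j.
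\]
On the other hand, \eqref{eq:runmax} for account $j-1$ gives $Z_{j-1}\ge S_\tau-(2j-3)K_\tau=Z_j+2K_\tau$. Together these prove \eqref{eq:three}.

By \eqref{eq:three}, the expression in parentheses in \eqref{eq:mix} is at most
\[
2^{N-1}Z_N+\sum_{j=2}^N\big(2^{j-2}Z_{j-1}-2^{j-1}Z_j\big)=Z_1\le E.
\]
Hence the right-hand side of \eqref{eq:mix} is at most $E+E/(2^N-1)=E/(1-2^{-N})$.
\end{proof}

\section{Proof of Theorem \ref{thm:cap}}\label{app:cap}

\begin{proof}
We first show that $o_t\in X_t$. Fix $t$ and a trajectory $y$ with finite cost up to time $t$. For $0\le s\le t$, let
\[
G_s:=\sum_{i=s+1}^t\big(f_i(o_i)-f_i(y_i)-2\|y_i-y_{i-1}\|\big).
\]
Then $G_t=0$, and
\begin{equation}\label{eq:G}
f_s(o_s)+f_s(y_s)=G_{s-1}-G_s+2c_s(y)\qquad(1\le s\le t).
\end{equation}
Lemma~\ref{lem:exchange} says that $G_s\le2\|o_s-y_s\|$. Thus $G_0\le0$. For $s\ge1$, \eqref{eq:poly} and \eqref{eq:G} give $G_s\le\frac2\alpha\big(G_{s-1}-G_s+2c_s(y)\big)$, that is, $G_s\le\beta\big(G_{s-1}+2c_s(y)\big)$. Iterating this and using \eqref{eq:G} at $s=t$,
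\[
f_t(o_t)\le G_{t-1}+2c_t(y)\le2\sum_{s=1}^t\beta^{t-s}c_s(y).
\]
Taking the infimum over $y$ gives $o_t\in X_t$. The first bound now follows from Lemma~\ref{lem:filter}.

For the second bound, take $y=o$ in the definition of $\Lambda_t$ to obtain
\[
H_T(x)\le\sum_{t=1}^T\Lambda_t\le\frac{2}{1-\beta}\,\Opt=\Big(2+\frac4\alpha\Big)\Opt.
\]
By \eqref{eq:poly}, $M_T(x)\le M_T(o)+2\sum_t\|x_t-o_t\|\le M_T(o)+\frac2\alpha\big(H_T(x)+H_T(o)\big)$. Hence
\[
\Alg\le\Big(1+\frac2\alpha\Big)\big(H_T(x)+\Opt\big)\le\Big(1+\frac2\alpha\Big)\Big(3+\frac4\alpha\Big)\Opt.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We use two kinds of rounds. To \emph{offer} a finite set $A$ is to present the function that equals $\alpha\|x\|$ on $A\cup\{0\}$ and $\infty$ elsewhere. To \emph{pin} at $z$ is to end the instance with a round whose prediction is $z$ and whose hitting cost is $0$ at $z$ and $\infty$ elsewhere. Both functions are globally $\alpha$-polyhedral. We may assume that the algorithm never selects a point of infinite cost.

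\begin{proof}[Proof of (a)]
Let $x_0=1$ and $1<P<2/\alpha$. Offer and predict $P$. If we then pin at $P$, passing through $P$ costs $P-1+\alpha P$, while passing through $0$ costs $P+1$, which is more. The predictions are then perfect, so $1$-consistency forces $x_1=P$ almost surely. If we pin at $0$ instead, then $\Opt=1$ and $\Alg=(2+\alpha)P-1$. Let $P\uparrow2/\alpha$.
\end{proof}

\begin{proof}[Proof of (b)]
Let $x_0=0$, $f_1(-1)=0$, $f_1(1)=2\alpha$, and $f_1=\infty$ elsewhere. Predict $\tilde x_1=\alpha$, and then pin at $-x_1$. The triple $(\Alg,\Opt,E)$ equals $(3,\,1+2\alpha,\,1-\alpha)$ if $x_1=-1$, and $(3+2\alpha,\,1,\,1+\alpha)$ if $x_1=1$. In both cases $\Alg=\Opt+2E$ and $E\ge\eta\,\Opt$. Adding a suitable nonnegative constant to $f_2$ makes $E=\eta\,\Opt$ and preserves $\Alg=\Opt+2E$.
\end{proof}

\begin{proof}[Proof of (c)]
Let $\be_0,\dots,\be_n$ be the standard basis, and let $x_0=\be_0$. Put
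\[
L:=\frac1{2\alpha},\qquad\sigma:=\frac{2^{-n}}{10\alpha},\qquad h_k:=\frac14+2^{k-2}\sigma\quad(1\le k\le n).
\]
Let $m:=\lfloor\log_2(4h_1)\rfloor\ge0$ and $h_0:=2^m/4$. For $1\le k\le n$ we then have
\begin{equation}\label{eq:h}
2h_k-\alpha L=2^{k-1}\sigma,\qquad h_{k-1}\le h_k\le2h_{k-1},\qquad\sum_{i=1}^nh_i\le\frac n4+\frac1{20\alpha}\le\frac1{10\alpha}.
\end{equation}

The instance begins with $m$ preliminary rounds. The $i$th of them offers and predicts $2^i\be_0$. These are followed by $n$ rounds that we call stages. Stage $k$ offers the points
\[
b_k:=4h_k\be_0+(h_k+L)\be_k\qquad\text{and}\qquad a_k^j:=4h_k\be_0+h_k\be_j\quad(k<j\le n),
\]
and predicts $b_k$. We claim that the algorithm follows every prediction. Granting this, pin at $0$ after stage $n$. Then $\Opt=1$, while the algorithm moves at least $2L$ in each of the coordinates $1,\dots,n$. So $\Alg\ge2nL=n/\alpha$, as required.

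To prove the claim, let $R(y):=\sum_t\sum_j(y_{t-1,j}-y_{t,j})^+$ be the total decrease of the coordinates along $y$. A trajectory that ends at a point $z$ with nonnegative coordinates has
\begin{equation}\label{eq:retreat}
\cost(y)=\|z\|-1+2R(y)+H_T(y).
\end{equation}
If $y$ visits $0$, then $R(y)\ge1$. Consider the first round in which the algorithm departs from the prediction.

\emph{Case 1: it is preliminary round $i$.} The algorithm moves to $0$, and we pin at $2^i\be_0$. The predicted trajectory has $R=0$ and $H_T\le2^{i+1}\alpha\le8\alpha h_1<2$. Every other trajectory of finite cost visits $0$, so the predictions are the unique optimum, and $\Opt\le(1+2\alpha)2^i$. By \eqref{eq:retreat}, $\Alg-\Opt=(1-\alpha)2^i$. This exceeds $\delta\,\Opt$ because $\alpha\le1/5$ and $\delta\le1/40$, contradicting $\CR(0)\le1+\delta$.

\emph{Case 2: it is stage $k$.} We pin at $b_k$. Let $o$ follow the preliminary predictions and then visit $a_1^k,\dots,a_{k-1}^k,b_k,b_k$. By \eqref{eq:h}, $R(o)=0$ and
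\[
H_T(o)\le8\alpha h_1+5\alpha\sum_{i=1}^kh_i+\alpha L\le\frac{13}{10}+\frac12<2.
\]
So $o$ is cheaper than any trajectory that visits $0$. Any other trajectory $y\ne o$ of finite cost visits a point whose $j$th coordinate is at least $h_1$ for some $j\notin\{0,k\}$. Hence $2R(y)\ge2h_1>\alpha L$. Also $H_T(y)\ge H_T(o)-\alpha L$, since every nonzero point available in stage $i$ has norm at least $5h_i$. Thus $o$ is the unique optimum, and $E=\sum_{i=1}^{k-1}(2h_i+L)$.

Suppose the algorithm chose some $a_k^j$ in stage $k$. Its trajectory $x$ then has $R(x)=h_k+\sum_{i=1}^{k-1}(h_i+L)$ and $H_T(x)=H_T(o)+(k-2)\alpha L$. By \eqref{eq:retreat} and \eqref{eq:h},
\[
\Alg-\Opt-2E=(2h_k-\alpha L)-\sum_{i=1}^{k-1}(2h_i-\alpha L)=\sigma.
\]
If it chose $0$ instead, the term $h_k$ in $R(x)$ becomes $4h_{k-1}$, and $H_T(x)$ drops by $5\alpha h_k$. The net change in cost is $8h_{k-1}-(2+5\alpha)h_k\ge(2-5\alpha)h_k>0$. So in either event $\Alg\ge\Opt+2E+\sigma$. Finally, $\Opt\le5h_k+L+1$, and so
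\[
\Opt+2E\le5\sum_{i=1}^kh_i+(2k-1)L+1\le\frac n\alpha+1<\frac{n+1}\alpha.
\]
The assumption on $\delta$ gives $\delta(\Opt+2E)<\sigma$. Hence $\Alg>(1+\delta)(\Opt+2E)$, which contradicts the assumed bound at $\eta=E/\Opt$.
\end{proof}

\section{Proof of Theorem \ref{thm:advice}}\label{app:advice}

\subsection{Proof of Upper Bound}

We may assume that $f_t(p_t)<\infty$, by replacing $p_t$ with $v_t$ otherwise. We may also assume that $f_t(v_t)=0$, since adding nonnegative constants to the hitting costs preserves both guarantees. With $v_0=p_0=x_0$, define
\[
a_t:=c_t(p),\qquad b_t:=c_t(v),\qquad d_t:=\|p_t-v_t\|,\qquad g_t:=a_t+b_t-(d_t-d_{t-1}).
\]
Let $A_t$, $B_t$ and $G_t=A_t+B_t-d_t$ be the partial sums of $a_t$, $b_t$ and $g_t$. The triangle inequality gives $g_t\ge f_t(p_t)\ge\alpha d_t$. We use the constants
\[
\rho:=\frac{\psi(\kappa)}\alpha<1,\qquad\omega:=\frac{\kappa\psi(\kappa)}2=\Big(\frac\kappa{1+\kappa}\Big)^{1+\kappa}<1,\qquad z_0:=\frac2{1-\rho}>2.
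\]

The algorithm sets $P_0:=0$ and $\mu_0:=0$, and in round $t$ computes
\[
P_t:=\max\{P_{t-1}+\omega g_t,\;g_t\},\qquad
\mu_t:=\min\left\{1,\;\frac\delta2\left(\Big(\frac{P_t}{z_0B_t}\Big)^{1/\kappa}-1\right)^{\!+}\right\}.
\]
Here $0/0:=0$ and $P/0:=\infty$ for $P>0$. It draws one uniform $\xi\in(0,1)$ at the start, and it plays $x_t=v_t$ if $\xi<\mu_t$ and $x_t=p_t$ otherwise. Note that
\begin{equation}\label{eq:P}
\omega g_t\le P_t-P_{t-1}\le g_t,\qquad\alpha d_t\le P_t.
\end{equation}

\begin{claim}\label{cl:switch}
For every $t\ge1$, $\;2(\mu_t-\mu_{t-1})^+d_{t-1}\le\rho\,(\mu_t+\delta/2)\,g_t\,\mathbf 1\{\mu_t>0\}$.
\end{claim}

\begin{proof}
We may assume that $\mu_t>\mu_{t-1}$ and $d_{t-1}>0$. Then $P_{t-1}>0$, and $B_{t-1}>0$ because $\mu_{t-1}<1$. Let $u:=(P_{t-1}/P_t)^{1/\kappa}\in(0,1]$. The number $\mu_t+\delta/2$ is $\frac\delta2(P_t/(z_0B_t))^{1/\kappa}$ clipped to the interval $[\delta/2,1+\delta/2]$. Since $B_t\ge B_{t-1}$, it follows that $\mu_{t-1}+\delta/2\ge u(\mu_t+\delta/2)$. By \eqref{eq:P},
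\[
2(\mu_t-\mu_{t-1})d_{t-1}\le\frac{\mu_t+\delta/2}{\alpha}\cdot2(1-u)P_{t-1}.
\]
It remains to show that $2(1-u)P_{t-1}\le\psi(\kappa)g_t$. If $P_t=g_t$, the left-hand side equals $2(1-u)u^\kappa g_t$, and the definition of $\psi$ applies. Otherwise $P_t=P_{t-1}+\omega g_t$, and $1-u\le\ln(1/u)\le\omega g_t/(\kappa P_{t-1})$. This suffices by the choice of $\omega$.
\end{proof}

\begin{claim}\label{cl:level}
$z_0\sum_{t=1}^T\mu_tb_t\le\sum_{t=1}^T\mu_tg_t$.
\end{claim}

\begin{proof}
For each $\xi\in(0,1)$, there is a $z\ge z_0$ such that $\{t:\mu_t>\xi\}=\{t:P_t>zB_t\}$. Let $s,\dots,t$ be a maximal run of consecutive rounds in this set. Then $P_{s-1}\le zB_{s-1}$ and $P_t>zB_t$. By \eqref{eq:P}, $\sum_{i=s}^tg_i\ge P_t-P_{s-1}\ge z_0\sum_{i=s}^tb_i$. Sum over the runs and integrate over $\xi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:advice}(a)]
In round $t$, the algorithm changes trajectory with probability $|\mu_t-\mu_{t-1}|$, at an extra cost of at most $d_{t-1}$. Hence $\Ex[c_t(x)]\le(1-\mu_t)a_t+\mu_tb_t+|\mu_t-\mu_{t-1}|d_{t-1}$, which rearranges to
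\[
\Ex[c_t(x)]+\mu_td_t-\mu_{t-1}d_{t-1}\le a_t+\mu_t(2b_t-g_t)+2(\mu_t-\mu_{t-1})^+d_{t-1}.
\]
Let $s$ be the last round with $\mu_s>0$, or $s=0$ if there is none. Summing over $t$ and using Claim~\ref{cl:switch},
\[
\Ex[\Alg]\le A_T+\sum_{t=1}^T\mu_t\big(2b_t-(1-\rho)g_t\big)+\frac\delta2G_s.
\]
The middle sum is nonpositive by Claim~\ref{cl:level}. Moreover, $2B_s\le P_s\le G_s\le A_s+B_s$, so $G_s\le2A_s$. This proves that $\Ex[\Alg]\le(1+\delta)A_T$.

For robustness, let $\tau\ge0$ be the last time with $\mu_\tau<1$. Then $P_\tau\le z_1B_\tau$, where $z_1:=z_0(1+2/\delta)^\kappa$. By \eqref{eq:P}, $d_\tau\le P_\tau/\alpha$ and $A_\tau\le G_\tau+d_\tau\le(1/\omega+1/\alpha)P_\tau$. The bound just proved applies to every prefix, so the expected cost up to time $\tau$ is at most $2A_\tau$. After time $\tau$, the algorithm follows the minimizers and pays at most $d_\tau+B_T$. Finally, $B_T\le M_T(o)+2\sum_t\|o_t-v_t\|\le(2/\alpha)\Opt$. Altogether,
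\[
\Ex[\Alg]\le\frac2\alpha\left(1+\Big(\frac2\omega+\frac3\alpha\Big)z_0\Big(1+\frac2\delta\Big)^\kappa\right)\Opt.\qedhere
\]
\end{proof}

\subsection{Proof of Lower Bound}

\begin{proof}[Proof of Theorem \ref{thm:advice}(b)]
Let $\kappa:=\kappa_\alpha$, $u:=\kappa/(1+\kappa)$ and $\lambda:=u^{-\kappa}>1$. Then $\alpha\lambda=2(1-u)$. We use the terminology of Appendix~\ref{app:lower}. Start at $x_0=1$, and in round $t$ offer the point $p_t:=\lambda^t$. Let $m_t$ be the probability that the algorithm has visited $0$ by round $t$, with $m_0=0$.

Suppose we pin at $p_{t+1}:=\lambda^t$ after round $t$. The advice then costs at most $C\lambda^t$, where $C:=1+\alpha\lambda/(\lambda-1)$. Compared with the advice, a trajectory that first visits $0$ in round $i$ pays at least $2\lambda^{i-1}$ more in switching cost. It saves at most $\alpha\sum_{j=i}^t\lambda^j$ in hitting cost. Taking expectations, advice-competitiveness gives, for every $t\ge1$,
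\[
V_t:=\sum_{i=1}^t\big(2\lambda^{i-1}(m_i-m_{i-1})-\alpha\lambda^im_i\big)=2\sum_{i=1}^t\lambda^{i-1}(um_i-m_{i-1})\le\delta C\lambda^t.
\]
The weights $w_i:=(u/\lambda)^{i-1}$ are positive and decreasing. With $V_0=0$, summation by parts gives
\[
2u^tm_t=\sum_{i=1}^tw_i(V_i-V_{i-1})=w_tV_t+\sum_{i=1}^{t-1}(w_i-w_{i+1})V_i\le\delta C\sum_{i=1}^tw_i\lambda^i\le\frac{\delta C\lambda}{1-u}=\frac{2\delta C}{\alpha}.
\]

Robustness is always at least $1$, so we may assume that $\delta\le u\alpha/(2C)$. Let $t\ge1$ be the largest integer with $u^{-t}\le\alpha/(2C\delta)$. Then $m_t\le1/2$, and $\lambda^t=u^{-\kappa t}\ge(u\alpha/(2C\delta))^\kappa$. Now end the instance after round $t$ without pinning. Staying at $0$ shows that $\Opt\le1$. With probability at least $1/2$ the algorithm has moved to $\lambda^t$, so $\Ex[\Alg]\ge(\lambda^t-1)/2=\Omega_\alpha(\delta^{-\kappa})$.
\end{proof}

\end{document}
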